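\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Non-real eigenvalues of Laplace-preconditioned convection-diffusion-reaction problems and critical points of a scalar diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} We study the non-real eigenvalues of the Dirichlet problem for $-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu$ with bounded coefficients and scalar $a$ in dimension $d\ge2$, discretized by conforming linear finite elements and preconditioned by the Laplacian. The skew-symmetric part of the matrix allows for order $\eps^{-d}$ eigenvalues with imaginary part above $\eps$. We show that, to leading order, only the set where $\nabla a=0$ produces them. Let $a$ be locally Lipschitz on an open set of full measure and let the mesh size be $h=o(\eps)$. If $\nabla a\neq0$ almost everywhere, their number is $o(\eps^{-d})$. If $\nabla a$ vanishes, up to a null set, only on level sets of positive measure, their number obeys a Weyl law given by the integral of $|b|^d$ over these sets. For $d=2$ this law is proved in the mean over the amplitude of $b$. For analytic data on a cube, with no partial derivative of $a$ vanishing, the eigenvalues of the continuous problem have summable imaginary parts for convection of any strength. Finally, if $a\in C^1(\overline\Omega)$ has no critical points and the mesh is quasi-uniform, all matrix eigenvalues can be paired with the nodal values of $a$ with error $O(h|\log h|+e^{-\gamma/\sqrt\beta})$, where $\beta\le1$ is the size of $b$ and $c$, and $\gamma>0$.

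\section{Introduction}

We ask where the non-real eigenvalues lie when the problem
\begin{equation}\label{model}
-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega\subset\R^d,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with a scalar coefficient $a$ is discretized by conforming linear finite elements on a mesh of size $h$ and preconditioned by the discrete Laplacian. For pure diffusion the spectrum is well understood. Nielsen et al.~\cite{NTH} showed that the values of a continuous $a$ belong to the spectrum of the preconditioned operator. Gergelits et al.~\cite{G} paired all matrix eigenvalues with the nodal values of $a$, with error $O(h)$ for Lipschitz $a$. Bounds for more general sums of local symmetric matrices followed in~\cite{LPZ,PL}.

Convection was added by Gaynutdinova et al.~\cite{GLPVZ}. They enclose the whole spectrum in one rectangle computed from the element matrices, and give a $4\times4$ example in which the patch-wise rectangles miss some eigenvalues. They leave open how to localize the complex eigenvalues more accurately, and report numerical evidence for some analogue of the symmetric result. Our purpose is to show that, for problem~\eqref{model}, the spectrum is indeed much closer to that of pure diffusion than the skew-symmetric part suggests, provided that $a$ varies.

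Let $\cN(\eps)$ be the number of eigenvalues with imaginary part above $\eps$. For $S\subset\Omega$ put
\begin{equation}\label{nu}
\nu(S)=\frac{\omega_d}{(4\pi)^d}\int_S|b|^d\dd x,
\end{equation}
where $\omega_d$ is the volume of the unit ball. As $\eps\to0$ with $h=o(\eps)$, the corresponding count for the preconditioned skew-symmetric part alone is $(\nu(\Omega)+o(1))\eps^{-d}$. We prove three results for the full problem.

The first one, Theorem~\ref{thmWeyl}, allows any bounded real $b$ and $c$, and any bounded $a$ that is locally Lipschitz on an open set of full measure. It gives an upper bound in which $\Omega$ is replaced by the critical set $\{\nabla a=0\}$. In particular, $\cN(\eps)=o(\eps^{-d})$ if this set has measure zero. Suppose that the critical set agrees, up to a null set, with the union $F$ of the level sets of $a$ of positive measure, as it does for piecewise constant coefficients. Then
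\[
\eps^d\cN(\eps)\to\nu(F)
\]
for $d\ge3$. For $d=2$ we obtain this limit in the mean over the amplitude of $b$.

The second one, Theorem~\ref{thmAn}, is a quantitative bound for analytic data on a cube. It concerns the continuous problem and the limit $h\to0$ at fixed $\eps$. If no partial derivative of $a$ vanishes, it yields $\sum|\im\lambda|<\infty$ in every dimension, and the non-real eigenvalues can accumulate only at the values of $a$ at the vertices.

The third one, Theorem~\ref{thmWeak}, extends the pairing of~\cite{G} to all eigenvalues of the non-symmetric matrix. If $a\in C^1(\overline\Omega)$ has no critical points, the mesh is quasi-uniform and $\beta=\|b\|_\infty+\|c\|_\infty\le1$, then the error is $O(h|\log h|+e^{-\gamma/\sqrt\beta})$. For constant $a$ and $b$, in contrast, it is of order $|b|$ on all fine meshes.

Earlier descriptions of such spectra rest on the compactness of the convective term. If the preconditioner contains the exact diffusion coefficient, the eigenvalues cluster at one~\cite{AK,RST}. With the symmetric part as preconditioner, Francesconi et al.~\cite{FKLR} bound their imaginary parts by means of Dirichlet eigenvalues, and show on a planar constant-coefficient example that the resulting order $\eps^{-2}$ is attained. For variable $a$, general perturbation theory~\cite{Fan50,Ha,DHK} gives $\cN(\eps)=O(\eps^{-d})$ and $\sum|\im\lambda|^p<\infty$ for $p>d$. These bounds do not depend on $a$. We know of no earlier bound for this problem that improves when $a$ varies.

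The mechanism is the following. The dynamics generated by the preconditioned diffusion term shifts a frequency $\xi$ with velocity $-\nabla a$. The convective term has symbol $\ii\,b\cdot\xi/|\xi|^2$, which dies out along such a trajectory unless $\nabla a=0$.

Several of our tools come from other fields. Counting complex eigenvalues by means of an escape function and the trapped set goes back to Sj\"ostrand~\cite{Sj90,Sj00}. Our approximation of matrices up to small norm and small rank is modelled on generalized locally Toeplitz sequences~\cite{GS}. Subharmonicity in a coupling constant was used to prove existence of resonances by Christiansen~\cite{Ch}. Complex deformation is due to Aguilar and Combes~\cite{AC}, and was applied to operators of order zero on tori by Galkowski and Zworski~\cite{GZ}. The sign-changing test function in Section~\ref{secWeak} is in the spirit of $T$-coercivity~\cite{BCZ}.

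We stress the limits of the results. Tensor diffusion and discontinuous Galerkin methods, both considered in~\cite{GLPVZ}, are not covered. Apart from~\eqref{nu}, the constants are not evaluated. We also make no claim about GMRES, whose convergence is not determined by eigenvalues~\cite{GPS}.

Section~\ref{secGen} collects general eigenvalue bounds. Sections~\ref{secWeyl}, \ref{secAn} and~\ref{secWeak} contain the three theorems, each followed by its proof and by an example. Open problems are listed in the conclusion.

Matrices are set in the sans serif font. We write $\re X=(X+X^*)/2$, $\im X=(X-X^*)/(2\ii)$, and $X_+$ for the positive part of a Hermitian $X$. The singular values (approximation numbers) are $s_1(X)\ge s_2(X)\ge\dots$, and $\|X\|_p$ is the Schatten norm. Eigenvalues are counted with algebraic multiplicity. The notation $f\lesssim g$ means $f\le Cg$ with $C$ independent of $h$ and $\eps$.

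\section{Eigenvalue bounds for perturbed Hermitian matrices}\label{secGen}

The first lemma is Fan's inequality~\cite{Fan50} written in a modified inner product. The freedom to choose $\mathsf W$ is what lets the Hermitian part enter a bound on the imaginary parts.

\begin{lem}\label{lemFan}
Let $\mathsf T\in\C^{N\times N}$ have eigenvalues $\lambda_j$, let $\mathsf W$ be Hermitian positive definite, and let $\tau\in\R$. Then
\[
\sum_j(\im\lambda_j-\tau)_+\le\|\mathsf W^{-1}\|\,\tr\big(\im(\mathsf{WT})-\tau\mathsf W\big)_+ .
\]
\end{lem}
\begin{proof}
Let the columns of $\mathsf U$ be a $\mathsf W$-orthonormal basis of the invariant subspace belonging to the eigenvalues with $\im\lambda_j>\tau$. The left-hand side equals $\tr\mathsf U^*(\im(\mathsf{WT})-\tau\mathsf W)\mathsf U$, and $\mathsf{UU}^*\le\mathsf W^{-1}$.
\end{proof}

The next lemma converts control of the imaginary parts into control of the real parts.

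\begin{lem}\label{lemStrip}
Let $\mathsf H\in\C^{N\times N}$ be Hermitian with eigenvalues $\alpha_j$. Suppose that the spectrum of $\mathsf H+s\mathsf K$ lies in the strip $|\im z|\le r$ for all complex $|s|\le3$, where $r>0$. Then the eigenvalues $\lambda_j$ of $\mathsf H+\mathsf K$ satisfy, for all $x\in\R$ and $\ell>0$,
\[
\#\{j;\ \re\lambda_j\ge x+\ell\}\le\#\{j;\ \alpha_j>x-\ell\}+3Ne^{-\pi\ell/(4r)} .
\]
\end{lem}
\begin{proof}
Put $\zeta=e^{\pi(z-x)/(4r)}$ and $w(z)=(\zeta-1)/(\zeta+1)$. In the strip we have $|\arg\zeta|\le\pi/4$, which gives $2|\im w|\le1-|w|^2\le\re(1-w^2)$. Hence the two functions
\[
\Phi_\pm(s)=\tr\,(1-w^2\pm2\ii w)(\mathsf H+s\mathsf K)
\]
are holomorphic with non-negative real part in $|s|<3$. Carath\'eodory's inequality gives $|\Phi_\pm(1)-\Phi_\pm(0)|\le\re\Phi_\pm(0)=\sum_j(1-w(\alpha_j)^2)$. Combining the two estimates and writing $f=(1+w)/2=\zeta/(1+\zeta)$, we obtain
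\[
\sum_j\re f(\lambda_j)\le\sum_jf(\alpha_j)\big(2-f(\alpha_j)\big)\le\sum_j\min\{1,2f(\alpha_j)\}.
\]
Let $\eta=e^{-\pi\ell/(4r)}$. In the strip, $\re f\ge0$ everywhere and $\re f\ge1-\eta$ for $\re z\ge x+\ell$. For real $z\le x-\ell$ we have $f\le\eta$. The claim follows.
\end{proof}

We also need some known facts from complex analysis. The regularized determinant satisfies (see~\cite{Si,DHK})
\begin{equation}\label{detl}
\log|{\det}_l(I+X)|\le C\|X\|_p^p,\qquad l\ge2,\quad l-1\le p\le l .
\end{equation}

\begin{lem}\label{lemJensen}
Let $\cD$ be holomorphic near the half-plane $\im z\ge y$, with $\cD(z)=1+O(|z|^{-2})$ at infinity and with zeros $z_j$. Then
\[
\int_\R\log|\cD(x+\ii y)|\dd x=2\pi\sum_j(\im z_j-y)_+\ge0 .
\]
\end{lem}
\begin{proof}
Write the Poisson--Jensen formula of the half-plane at the point $\ii(y+R)$, multiply it by $\pi R$, and let $R\to\infty$.
\end{proof}

\begin{lem}[{\cite[Section~3.2]{Ho}}]\label{lemSub}
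Let $u_k$ be subharmonic and locally uniformly bounded above in a domain $G\subset\C$. Unless $u_k\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$. Along it, $\limsup u_k=v$ almost everywhere, the integrals of $u_k$ over compact segments in $G$ converge to those of $v$, and
\[
\limsup\max_K(u_k-U)\le\max_K(v-U)
\]
for all compact $K\subset G$ and continuous $U$.
\end{lem}

Finally, let $v\le0$ be subharmonic and not identically zero in a quadrant or a half-disc $G$, and let $g_G$ be the Green function of $G$ with a fixed pole. By the maximum principle, there is $c_0>0$ such that
\begin{equation}\label{hopf}
v\le-c_0\,g_G\quad\text{outside a small disc around the pole.}
\end{equation}

\section{Preconditioned Galerkin method and convection of arbitrary strength}\label{secWeyl}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedron. We consider conforming, uniformly shape regular simplicial meshes with maximal element diameter $h$. Let $V_h$ be the complex space of continuous element-wise linear functions vanishing on $\partial\Omega$. Its nodal basis $\varphi_1,\dots,\varphi_N$ corresponds to the interior nodes $x^1,\dots,x^N$. For real bounded measurable $a$, $b$, $c$ put
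\[
\mathsf A_{ij}=\int_\Omega(a\nabla\varphi_j\cdot\nabla\varphi_i+c\varphi_j\varphi_i),\quad
\mathsf B_{ij}=\int_\Omega(b\cdot\nabla\varphi_j)\varphi_i,\quad
\mathsf P_{ij}=\int_\Omega\nabla\varphi_j\cdot\nabla\varphi_i .
\]
We do not assume that $\mathsf B$ is skew-symmetric. The eigenvalues $\lambda_j$ of $\mathsf P^{-1}(\mathsf A+\mathsf B)$ are symmetric about the real axis, and we count
\[
\cN(\eps)=\#\{j;\ \im\lambda_j>\eps\}.
\]
We write $\cN(\eps;t)$ when $b$ is replaced by $tb$.

In this section $a$ is locally Lipschitz on an open set $\Omega_0\subset\Omega$ of full measure. Its jumps need not be aligned with the mesh. Let $Z=\{x\in\Omega_0;\ \nabla a(x)=0\}$. A level set $F_\kappa=\{a=\kappa\}$ of positive measure is called a {\it plateau}, and $F$ is the union of the at most countably many plateaus. Then $F\subset Z$ up to a null set.

\begin{thm}\label{thmWeyl}
Consider a sequence $\eps\to0$ and a corresponding sequence of meshes with $h/\eps\to0$.
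\begin{itemize}
\item[(a)] For every $\tau>0$,
\[
\limsup\ \eps^d\sum_j\Big(\frac{\im\lambda_j}{\eps}-\tau\Big)_+\le\frac{\tau^{1-d}}{d-1}\,\nu(Z).
\]
In particular, $\cN(\eps)=o(\eps^{-d})$ if $\nu(Z)=0$.
\item[(b)] Let $d\ge3$. For every plateau $F_\kappa$, the measures $\eps^d\sum_j\delta_{(\lambda_j-\kappa)/\eps}$ converge vaguely in the open upper half-plane. The limit is carried by the imaginary axis and gives mass $\tau^{-d}\nu(F_\kappa)$ to $\{\ii y;\ y>\tau\}$. If $\nu(Z)=\nu(F)$, then
\[
\eps^d\cN(\eps)\to\nu(F).
\]
\item[(c)] Let $d=2$ and $\nu(Z)=\nu(F)$. Then for every $t_0>0$,
\[
\int_0^{t_0}\big|\eps^2\cN(\eps;t)-t^2\nu(F)\big|\dd t\to0 .
\]
\end{itemize}
\end{thm}

The proof occupies the next three subsections.

\subsection{Symbols of the preconditioned matrices}

We extend all functions by zero outside $\Omega$. Let $\Pi$ be the orthogonal projection of $L^2(\R^d;\C^d)$ onto $\nabla V_h$, and define $Jf\in V_h\subset L^2(\Omega)$ by $\nabla Jf=\Pi f$. The min-max principle and the growth of the Dirichlet eigenvalues give $s_j(J)\lesssim j^{-1/d}$. In the basis $\nabla\varphi_j$, the matrix $\mathsf P^{-1}(\mathsf A+\mathsf B)$ represents the operator $T=H+B$ on $\nabla V_h$, where
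\[
H=\Pi a\Pi+J^*cJ=H^*,\qquad B=J^*b^T\Pi .
\]

On $\Omega\times\R^d$ we use the measure $\mu=(2\pi)^{-d}\dd x\dd\xi$ and the function
\[
m(x,\xi)=\frac{b(x)\cdot\xi}{|\xi|^2}.
\]
For fixed $x$ and $\tau>0$, the set $\{\xi;\ m>\tau\}$ is a ball of radius $|b(x)|/(2\tau)$. Therefore
\begin{equation}\label{vol}
\mu\{(x,\xi);\ x\in S,\ \pm m>\tau\}=\tau^{-d}\nu(S).
\end{equation}

Let $D=-\ii\nabla$ and $\Op(p)=p(x,\eps D)$, the operator with kernel $\eps^{-d}\check p(x,(x-y)/\eps)$. Here $\check p$ is the inverse Fourier transform in $\xi$, and $p$ takes values in $\C^{d\times d}$. Scalar symbols are multiples of the identity. For $p\in L^2$,
\begin{equation}\label{HS}
\eps^d\|\Op(p)\|_2^2=\int\tr(p^*p)\dd\mu .
\end{equation}
Let $\cS=C_c^\infty(\Omega_0\times(\R^d\setminus\{0\}))$, which is dense in $L^2(\Omega\times\R^d)$. We use the following standard facts for $p,q\in\cS$; see~\cite[Chapter~4 and Appendix~C]{Zw}.
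\begin{itemize}
\item The operators $\Op(p)$ are uniformly bounded. Up to $O(\eps)$ in norm, we have $\Op(p)\Op(q)=\Op(pq)$, $\Op(p)^*=\Op(p^*)$, and $\Op(p)\chi=\Op(p\chi)$ for $\chi\in C_c^\infty(\R^d)$.
\item For $l\ge1$, $\eps^d\tr\Op(p)^l\to\int\tr p^l\dd\mu$.
\item For scalar $p\ge0$, $\re\Op(p)\ge-o(1)$ (G\aa rding's inequality).
\end{itemize}
In operator identities, $o(1)$ refers to the operator norm.

For a family $X$ of operators indexed by $\eps$, and for a function $f$ on $\Omega\times\R^d$, put
\begin{align*}
\rho(X)&=\inf\big\{s>0;\ \limsup\eps^d\#\{j;\ s_j(X)>s\}\le s\big\},\\
\rho(f)&=\inf\big\{s>0;\ \mu\{|f|>s\}\le s\big\}.
\end{align*}
We call $X$
\begin{itemize}
\item {\it negligible} if $\rho(X)=0$,
\item {\it tight} if $\limsup\eps^d\#\{j;\ s_j(X)>s\}$ tends to zero as $s\to\infty$,
\item {\it moderate} if $s_j(X)\lesssim1+\eps^{-1}j^{-1/d}$.
\end{itemize}
Moderate families, such as $J/\eps$, are tight. Clearly $\rho(X)\le\limsup\|X\|$ and $\rho(X)^3\le\limsup\eps^d\|X\|_2^2$. The inequalities $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$ show that $\rho$ is subadditive, and that $\rho(XY)\le\rho(X)+\rho(Y)$ when both terms are below one. They also show that, for a fixed tight $Y$, both $\rho(XY)$ and $\rho(YX)$ tend to zero with $\rho(X)$.

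Put $Q(p)=\Pi\Op(p)\Pi$. We say that a family $X$ on $\nabla V_h$ has the {\it symbol} $f$, and write $X\sim f$, if there are scalar $p_k\in\cS$ with
\[
\rho(X-Q(p_k))+\rho(f-p_k)\to0\quad\text{as }k\to\infty .
\]
Such a family is tight.

\begin{lem}\label{lemCalc}
\begin{itemize}
\item[(i)] Let $p\in\cS$ be scalar, and let $K\subset\Omega_0$ be a compact neighborhood of its support in $x$. Then $\Op(p)\Pi=G+o(1)$, where the range of $G$ consists of elements of $\nabla V_h$ supported in $K$.
\item[(ii)] For a matrix-valued $p\in L^2(\Omega\times\R^d)$ we have $Q(p)\sim\xi^Tp\,\xi/|\xi|^2$.
\item[(iii)] The relation $\sim$ is preserved by sums, products, adjoints, and limits with respect to $\rho$.
\item[(iv)] Let $X\sim f$ with $X$ Hermitian and $f$ real. For all but countably many $s>0$, the number of eigenvalues of $X$ above $s$, multiplied by $\eps^d$, tends to $\mu\{f>s\}$. Moreover, $g(X)\sim g(f)$ for every $g\in C(\R\cup\{\infty\})$ with $g(0)=0$.
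\end{itemize}
\end{lem}
\begin{proof}
Let $\Gamma(\xi)=\xi\xi^T/|\xi|^2$ and $r(\xi)=-\ii\xi^T/|\xi|^2$. Take a matrix-valued $p\in\cS$ with rows $p_i$, and a field $f$ of norm one. The function $v=\eps\Op(rp)f$ is supported in the $x$-support of $p$. It satisfies $\nabla v=\Op(\Gamma p)f+O(\eps)$ and $\|\nabla^2v\|\lesssim\eps^{-1}$. Let $Gf$ be the gradient of its Scott--Zhang interpolant. Then
\[
\Op(\Gamma p)=G+O(\eps+h/\eps).
\]
Next, the field with components $\sum_l\eps D_l\Op\big((\xi_lp_i-\xi_ip_l)/|\xi|^2\big)f$ is divergence free, so $\Pi$ annihilates it. It equals $\Op((I-\Gamma)p)f+O(\eps)$. These two facts and their adjoints give
\begin{equation}\label{proj}
\Pi\Op(p)=\Op(\Gamma p)+o(1),\qquad\Op(p)\Pi=\Op(p\Gamma)+o(1).
\end{equation}
This proves (i). It also proves (ii) for $p\in\cS$, and the general case follows from~\eqref{HS} by density.

For scalar $p,q\in\cS$, formula~\eqref{proj} gives $Q(p)Q(q)=Q(pq)+o(1)$ and $Q(p)^*=Q(\bar p)+o(1)$. Together with the properties of $\rho$, this yields (iii).

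For (iv), first let $X=\re Q(p)$ with a real $p\in\cS$. Then $X=\Op(\Gamma p)+o(1)$, and both operators have squared Hilbert--Schmidt norm $O(\eps^{-d})$. Hence $\eps^d\tr X^l\to\int p^l\dd\mu$ for $l\ge3$. Both assertions now follow from the Weierstrass theorem and (iii). A general $X$ is a $\rho$-limit of such families, and the counts pass to the limit by Weyl's inequalities. By the resolvent identity, the maps $X\mapsto X(X\pm\ii)^{-1}$ are $\rho$-continuous. This gives the second assertion for $g(x)=x/(x\pm\ii)$, and then for all $g$ by the Stone--Weierstrass theorem.
\end{proof}

We now compute the three symbols that the proof needs.

\begin{lem}\label{lemSym}
\begin{itemize}
\item[(i)] The family $B/\eps$ is moderate, and $B/\eps\sim\ii m$.
\item[(ii)] For every real scalar $p\in\cS$ there is a Hermitian family $E=Q(p)+o(1)$ such that $[H,E]/\eps$ is moderate and has the symbol $\ii\nabla a\cdot\nabla_\xi p$.
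\item[(iii)] Let $\kappa\in\R$, $\im z>0$ and $R=\eps(H-\kappa-\eps z)^{-1}$. If $X\sim f$, then $RX\sim-z^{-1}1_{\{a=\kappa\}}f$.
\end{itemize}
\end{lem}
\begin{proof}
(i) We have $B^*=\Pi bJ$ and $J/\eps=1_\Omega\,r(\eps D)\Pi$. Split the frequencies at $|\eps\xi|=\delta$ and $|\eps\xi|=1/\delta$. The high part of $J/\eps$ has norm at most $\delta$. The low part is the product of $1_\Omega1_{\{|\eps D|<\delta\}}$ and the tight family $J/\eps$. The first factor has squared Hilbert--Schmidt norm $O(\delta^d\eps^{-d})$, so $\rho$ of the low part tends to zero with $\delta$. By Lemma~\ref{lemCalc}(ii), the middle part of $B^*/\eps$ has the symbol $-\ii m1_{\{\delta\le|\xi|\le1/\delta\}}$. Now let $\delta\to0$.

Before proving (ii) and (iii) we make two observations. First, $J^*cJ/\eps$ is moderate and negligible, since its singular values are $O(\eps^{-1}j^{-2/d})$. Second,
\begin{equation}\label{leak}
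\eps^{-1}\Pi a(I-\Pi)1_K\quad\text{is moderate for every compact }K\subset\Omega_0 .
\end{equation}
To see this, let $g$ be real and Lipschitz and let $I_h$ be the nodal interpolant. Freezing $g$ on each element gives $\|g\nabla v-\nabla I_h(gv)\|\lesssim h\|\nabla v\|+\|v\|$ for $v\in V_h$. Hence $s_j((I-\Pi)g\Pi)\lesssim h+j^{-1/d}$, so that $\Pi g(I-\Pi)/\eps$ and $[g,\Pi]/\eps$ are moderate. Take a real $\chi\in C_c^\infty(\Omega_0)$ equal to one on $K$. Then $a\chi$ is Lipschitz, and~\eqref{leak} follows from
\[
\Pi a(I-\Pi)\chi=\Pi a\chi(I-\Pi)+\Pi a[\chi,\Pi].
\]

(ii) Let $\chi$ be such a cut-off, equal to one on the $x$-support of $p$. Put $E_0=\re(\Op(p)\chi)$ and $E=\Pi E_0\Pi$. Then
\[
[\Pi a\Pi,E]=\Pi[a,E_0]\Pi-\Pi a(I-\Pi)E_0\Pi+\Pi E_0(I-\Pi)a\Pi .
\]
By Lemma~\ref{lemCalc}(i), for a suitable $K$ we have $(I-\Pi)E_0\Pi=(I-\Pi)1_K(E_0\Pi-G)$ with $E_0\Pi-G=o(1)$. So by~\eqref{leak} the last two terms, divided by $\eps$, are moderate and negligible. The kernel of $[a,\Op(p)\chi]/\eps$ at $(x,x-\eps y)$ is $\eps^{-d}$ times
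\[
\frac{a(x)-a(x-\eps y)}{\eps}\,\chi(x-\eps y)\,\check p(x,y).
\]
This function is bounded by $C|y||\check p(x,y)|$, so the operator is uniformly bounded. For almost every $x$ the function tends to $(\nabla a(x)\cdot y)\check p(x,y)$. By dominated convergence, the operator differs from $\Op(\ii\nabla a\cdot\nabla_\xi p)$ by $o(\eps^{-d/2})$ in the Hilbert--Schmidt norm. Since $[a,E_0]/\eps$ is its skew-Hermitian part, (ii) follows.

(iii) Since $\|R\|\le1/\im z$, it suffices to treat $X=Q(p)$ with a scalar $p\in\cS$. The functions $g=\eps/(a-\kappa-\eps z)$ are uniformly bounded and converge pointwise to $g_0=-z^{-1}1_{\{a=\kappa\}}$. Put $Y=g\Op(p)\Pi$. By~\eqref{HS} we have $\Pi Y\sim g_0p$. Moreover,
\begin{equation}\label{param}
\eps^{-1}(H-\kappa-\eps z)\Pi Y=Q(p)-\eps^{-1}\Pi a(I-\Pi)Y+\eps^{-1}J^*cJY .
\end{equation}
The last term is negligible. For the middle one, write $Y=\Op(\psi p)\Pi+(g-\psi)\Op(p)\Pi$ with $\psi\in C_c^\infty(\Omega_0)$. The first part contributes a negligible family, by Lemma~\ref{lemCalc}(i) and~\eqref{leak}. By~\eqref{HS} and~\eqref{leak}, $\rho$ of the second contribution tends to zero as $\psi\to g_0$ in $L^2(\Omega)$. So the middle term is negligible too. Multiplying~\eqref{param} by $R$ gives $RQ(p)\sim g_0p$.
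\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thmWeyl}(a)]
Take a scalar $p\in\cS$ with $p\ge0$, and put $W=I+E$ with $E$ from Lemma~\ref{lemSym}(ii). Then $W\ge1-o(1)$. Since $\im(WH)=-[H,E]/(2\ii)$, the Hermitian family $Y=\eps^{-1}\im(WT)-\tau E$ is moderate and has the symbol $m+Lp$, where
\[
Lp=(m-\tau)p-\tfrac12\nabla a\cdot\nabla_\xi p .
\]
Apply Lemma~\ref{lemFan} to $T/\eps$. The trace on its right-hand side is $\tr(Y-\tau)_+$, which is the integral over $s>\tau$ of the number of eigenvalues of $Y$ above $s$. For large $s$ this number is $O(\eps^{-d}s^{-d})$. Lemma~\ref{lemCalc}(iv) and dominated convergence therefore bound the upper limit in (a) by
\[
\int(m-\tau+Lp)_+\dd\mu\le\max_{0\le\phi\le1}\int\phi\,\big((m-\tau)_++Lp\big)\dd\mu .
\]
Here $\phi$ ranges over a weak-$*$ compact convex subset of $L^\infty$. The last integral is affine in each of $p$ and $\phi$, and it is weak-$*$ continuous in $\phi$. By the minimax theorem~\cite{Fan53}, we may interchange the infimum over $p\ge0$ with the maximum. The infimum is $-\infty$ unless
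\begin{equation}\label{dual}
\int\phi\,Lp\dd\mu\ge0\quad\text{for all }p\in\cS,\ p\ge0,
\end{equation}
in which case it equals $\int\phi\,(m-\tau)_+\dd\mu$.

We claim that~\eqref{dual} forces $\phi=0$ almost everywhere outside $Z\times\R^d$. Test~\eqref{dual} with products of a function of $x$ and a function of $\xi$ from a countable dense set. This shows that, for almost every $x$, the same inequality holds with integration in $\xi$ only. Fix such an $x$ with $q=\nabla a(x)/2\ne0$, and write $\xi=\xi'+sq$ with $\xi'\perp q$. For $\xi'\ne0$ put
\[
e(\xi)=\exp\int_0^s\big(m(x,\xi'+s'q)-\tau\big)\dd s' .
\]
For a test function $\psi\ge0$ supported in $\{\xi'\neq0\}$ we have $L(e\psi)=-e\,\partial_s\psi$. Thus $\partial_s(e\phi)\ge0$ in the sense of distributions. But $0\le e\phi\le e$, and $e\to0$ as $s\to+\infty$ because $m\to0$. Hence $\phi(x,\cdot)=0$ almost everywhere, as claimed.

The upper limit is therefore at most $\int_{Z\times\R^d}(m-\tau)_+\dd\mu$, which equals $\tau^{1-d}\nu(Z)/(d-1)$ by~\eqref{vol}. The statement about $\cN(\eps)$ follows with $\tau=1/2$.
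\end{proof}

\subsection{Lower bound}

Fix a plateau $F_\kappa$. For $\delta>0$, let $B_\delta$ arise from $B$ by replacing every singular value $s_j$ by $\min\{s_j,\delta\eps\}$. Let $m_\delta=\max\{-\delta,\min\{m,\delta\}\}$. Then $B-B_\delta=B\,g(B^*B/\eps^2)$ with $g(x)=(1-\delta|x|^{-1/2})_+$. So $B-B_\delta$ has rank $O(\eps^{-d})$, and $B_\delta/\eps\sim\ii m_\delta$. For complex $z$ and $t$ with $\im z>\delta|t|$, define
\begin{align*}
u_\delta(z,t)&=\eps^d\log\left|\frac{\det(H+tB-\kappa-\eps z)}{\det(H+tB_\delta-\kappa-\eps z)}\right|,\\
U_\delta(z,t)&=\int_{F_\kappa\times\R^d}\log\left|\frac{z-\ii tm}{z-\ii tm_\delta}\right|\dd\mu .
\end{align*}
The denominators do not vanish, so both functions are subharmonic in each variable. By~\eqref{vol}, the distribution of $m$ on $F_\kappa\times\R^d$ has density $d\,\nu(F_\kappa)|s|^{-d-1}$ at $s\ne0$. Only $|m|>\delta$ contributes to $U_\delta$. Hence $U_\delta$ is continuous, and it is harmonic in each variable where $t\ne0$ and $z\notin\ii t\R$.

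\begin{lem}\label{lemDet}
The functions $u_\delta$ are locally uniformly bounded above, and $\limsup u_\delta\le U_\delta$ pointwise. For $t=1$ and $\Lambda>\delta$, the harmonic functions $u_\delta-u_\Lambda$ converge to $U_\delta-U_\Lambda$ locally uniformly in $\im z>\Lambda$.
\end{lem}
\begin{proof}
The quotient in $u_\delta$ is $\det(I+X)$, where
\begin{equation}\label{X}
X=(I+tRB_\delta/\eps)^{-1}\,tR(B-B_\delta)/\eps .
\end{equation}
This family is moderate and has rank $O(\eps^{-d})$. Hence $u_\delta\le\eps^d\|X\|_1\lesssim1$ locally uniformly. The Neumann series and Lemma~\ref{lemSym}(iii) give $X\sim f$, where $1+f=(z-\ii tm)/(z-\ii tm_\delta)$ over $F_\kappa$ and $f=0$ elsewhere.

The Hermitian family $Y=X+X^*+X^*X$ has rank $O(\eps^{-d})$ and the symbol $|1+f|^2-1$. For large $s$ it has $O(\eps^{-d}s^{-d/2})$ eigenvalues above $s$. Apply Lemma~\ref{lemCalc}(iv) to $\pm Y$ and use dominated convergence. For $0<\eta<1$ we get
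\[
2u_\delta\le\eps^d\tr\log\max\{I+Y,\eta\}\to\int\log\max\{|1+f|^2,\eta\}\dd\mu .
\]
Letting $\eta\to0$ proves $\limsup u_\delta\le U_\delta$.

The difference $u_\delta-u_\Lambda$ comes from the quotient of the two denominators. The same argument applies to this quotient and to its reciprocal. It gives pointwise convergence of a locally bounded sequence of harmonic functions, hence locally uniform convergence.
\end{proof}

For $t>0$, the measure $(2\pi)^{-1}\Delta_zu_\delta$ is the rescaled eigenvalue counting measure of $H+tB$ in $\im z>\delta t$. The measure $(2\pi)^{-1}\Delta_zU_\delta$ is the limit asserted in (b), with $b$ replaced by $tb$. So we have to show that no limit of $u_\delta$ falls below $U_\delta$.

\begin{proof}[Proof of Theorem~\ref{thmWeyl}(b)]
Let $t=1$ and $\Lambda>\delta$. The constants below do not depend on $\Lambda$. Since $d\ge3$ and $s_j(B)\lesssim j^{-1/d}$, the operator $M=(B-B_\Lambda)/\eps$ satisfies
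\[
\eps^d\|M\|_1\lesssim\Lambda^{1-d},\qquad\eps^d\|M\|_2^2\lesssim\Lambda^{2-d}.
\]
Let $X(z)$ be given by~\eqref{X} with $\Lambda$ in place of $\delta$. On the line $\im z=2\Lambda$ the first factor in~\eqref{X} has norm at most $2$, so $\eps^d|\tr X|\lesssim\Lambda^{-d}$. On the same line, the spectral theorem for $H$ gives $\int\|RM\|_2^2\dd x=\pi\|M\|_2^2/(2\Lambda)$. By~\eqref{detl}, the function $\cD={\det}_2(I+X)=\det(I+X)e^{-\tr X}$ therefore satisfies
\[
\eps^d\int_\R\big(\log|\cD(x+2\ii\Lambda)|\big)_+\dd x\lesssim\Lambda^{1-d}.
\]
By Lemma~\ref{lemJensen}, the negative part obeys the same bound. Hence $u_\Lambda\ge-C\Lambda^{-d}$ at some point of the segment $I_\Lambda=[\Lambda,2\Lambda]+2\ii\Lambda$. Scaling gives $U_\Lambda(z,1)=\Lambda^{-d}U_1(z/\Lambda,1)$, which is $O(\Lambda^{-d})$ on $I_\Lambda$. By Lemma~\ref{lemDet},
\[
\liminf\max_{I_\Lambda}(u_\delta-U_\delta)\ge-C\Lambda^{-d}.
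\]

By Lemma~\ref{lemSub}, every subsequence of $u_\delta$ thus has a further subsequence with a subharmonic limit $v$. This limit satisfies $v\le U_\delta$ and $\max_{I_\Lambda}(v-U_\delta)\ge-C\Lambda^{-d}$ for all $\Lambda>\delta$. The function $v-U_\delta$ is subharmonic in the quadrant $\{\re z>0,\ \im z>\delta\}$, whose Green function is of order $\Lambda^{-2}$ on $I_\Lambda$ for large $\Lambda$. Since $d>2$, inequality~\eqref{hopf} forces $v=U_\delta$ in this quadrant. The left quadrant is treated in the same way. So $u_\delta\to U_\delta$ in $L^1_{\rm loc}$. Taking Laplacians proves the first assertion, because $\delta$ is arbitrary.

Adding the contributions of finitely many plateaus, we obtain
\[
\liminf\eps^d\cN(s\eps)\ge s^{-d}\nu(F)\quad\text{for every }s>0 .
\]
If $\nu(Z)=\nu(F)$, part (a) reads
\[
\limsup\int_\tau^\infty\eps^d\cN(s\eps)\dd s\le\nu(F)\int_\tau^\infty s^{-d}\dd s .
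\]
Let $\tau<1$. Fatou's lemma on $(1,\infty)$ and the monotonicity of $\cN$ give
\[
(1-\tau)\limsup\eps^d\cN(\eps)\le\nu(F)\int_\tau^1s^{-d}\dd s .
\]
Letting $\tau\to1$ completes the proof.
\end{proof}

For $d=2$ the decay $\Lambda^{-d}$ is no faster than that of the Green function of a quadrant. We therefore work in the variable $t$, where the relevant domains are half-discs.

\begin{proof}[Proof of Theorem~\ref{thmWeyl}(c)]
Fix $z$ with $\im z>\delta t_0$, and consider $u_\delta(z,\cdot)$ in the disc $|t|<\im z/\delta$. It vanishes at $t=0$. By Lemma~\ref{lemSub}, every subsequence has a further subsequence with a subharmonic limit $v\le U_\delta(z,\cdot)$ such that $v(0)\ge0$. The mean of $v$ over a circle $|t|=r$ is then non-negative. By Jensen's formula and~\eqref{vol}, the mean of $U_\delta(z,\cdot)$ is
\[
\int_{F_\kappa\times\R^2}\Big(\log\frac{r|m|}{|z|}\Big)_+\dd\mu=O(r^2).
\]
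The non-positive function $v-U_\delta(z,\cdot)$ is subharmonic in the two half-discs cut out by the line $\ii z\R$. If it did not vanish in one of them, then by~\eqref{hopf} its mean would be at most $-c_1r$ for some $c_1>0$ and all small $r$. This is impossible, so $v=U_\delta(z,\cdot)$.

Lemma~\ref{lemSub} now gives $\int_0^{t_0}|u_\delta-U_\delta|\dd t\to0$. These integrals are bounded locally uniformly in $z$. Indeed, the functions $u_\delta(z,\cdot)$ are bounded above and vanish at the origin, so Lemma~\ref{lemSub} applies to any sequence of them. By dominated convergence and Fubini's theorem, every subsequence has a further subsequence along which $u_\delta(\cdot,t)\to U_\delta(\cdot,t)$ in $L^1_{\rm loc}(\{\im z>\delta t_0\})$ for almost every $t\in(0,t_0)$. A diagonal argument makes this true for all plateaus and for $\delta=1,\frac12,\frac13,\dots$ at once.

For such $t$, the last paragraph of the proof of (b), applied to $tb$, gives $\eps^2\cN(\eps;t)\to t^2\nu(F)$. Lemma~\ref{lemFan} with $\mathsf W=\mathsf I$ and $\tau=\eps/2$ shows that $\eps^2\cN(\eps;t)$ is uniformly bounded. Dominated convergence completes the proof.
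\end{proof}

\begin{remark}
By Lemmas~\ref{lemSym}(i) and~\ref{lemCalc}(iv), the operator $\im T=\im B$ has $(\nu(\Omega)+o(1))\eps^{-d}$ eigenvalues above $\eps$, whatever $a$ is. This is the count quoted in the introduction.
\end{remark}

\begin{ex}\label{exConst}
For constant $a$ and $b\ne0$ and for $c=0$, the substitution $u=v\exp\big(b\cdot x/(2(a-\lambda))\big)$ shows that the non-real eigenvalues of the continuous problem are
\[
a\pm\frac{\ii|b|}{2\sqrt{\vartheta_j}},
\]
where $\vartheta_j$ are the Dirichlet eigenvalues of $-\Delta$; cf.~\cite{FKLR}. The classical Weyl law then gives the constant $\nu(\Omega)$, in agreement with~\eqref{nu}. Now let $\Omega=(0,1)^3$ and $a=1+\eta(x_1-\frac12)_+$. By Theorem~\ref{thmWeyl}, the constant drops to $\nu(\Omega)/2$ for every $\eta>0$, however small. For $a=1+\eta x_1$ it drops to zero.
\end{ex}

\section{Preconditioned problem with analytic data}\label{secAn}

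In this section $\Omega=(0,1)^d$, and $a$, $b$, $c$ are real analytic near $\overline\Omega$. Let $T_\infty$ be the operator of~\eqref{model} multiplied by $(-\Delta)^{-1}$, acting on $H_0^1(\Omega)$. It is a compact perturbation of a self-adjoint operator, so its non-real spectrum consists of isolated eigenvalues of finite multiplicity. Put
\[
q(x)=\sum_{i=1}^dx_i(1-x_i)\big(\partial_ia(x)\big)^2,\qquad x\in\overline\Omega .
\]
The zeros of $q$ are the vertices, the critical points of $a$, and the critical points of the restrictions of $a$ to the faces of the cube.

\begin{thm}\label{thmAn}
For every $p\in(d,d+1]$ there is a constant $C$, depending on $p$ and on the data, such that for all $\eps>0$
\begin{equation}\label{LT}
\lim_{h\to0}\sum_{j=1}^N(\im\lambda_j-\eps)_+=\sum_{\lambda\in\sigma(T_\infty)}(\im\lambda-\eps)_+\le C\int_\Omega\frac{{\rm d}x}{(\eps+q(x))^{p-1}} .
\end{equation}
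The non-real eigenvalues of $T_\infty$ can accumulate only at the values that $a$ takes on $\{q=0\}$.
\end{thm}
\begin{proof}
Let $\mathcal Mu=(b-\nabla a)\cdot\nabla u+cu$. For $\im\lambda>0$ we have
\[
T_\infty-\lambda=\big[(-\Delta)^{-1}(a-\lambda)(-\Delta)\big]\big(I+S(\lambda)\big),\qquad S(\lambda)=(-\Delta)^{-1}\frac1{a-\lambda}\mathcal M .
\]
The factor in square brackets is holomorphic and invertible. The inequality $\|g(x)f(D)\|_p\le\|g\|_{L^p}\|f\|_{L^p}$ holds for $p\ge2$; see~\cite[Theorem~4.1]{Si}. Applied to $f=(1+|\xi|^2)^{-1/2}$, it gives
\begin{equation}\label{KSS}
\big\|g:L^2(\Omega)\to H^{-1}(\Omega)\big\|_p\lesssim\|g\|_{L^p(\Omega)},\qquad p>d .
\end{equation}
Thus $\cD(\lambda)={\det}_{d+1}(I+S(\lambda))$ is holomorphic in the upper half-plane and equals $1+O(|\lambda|^{-d-1})$ at infinity. Its zeros are the eigenvalues of $T_\infty$ with their algebraic multiplicities; see~\cite{GoS,Fr}.

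We estimate $\cD$ after a complex change of variables. Let $\Phi_\theta$ be the flow of the vector field $w$ with components $w_i=e_i\,\partial_ia$, where $e_i=x_i(1-x_i)$. This field is tangent to all faces, so for real $\theta$ the flow is a diffeomorphism of the cube. Conjugation by $u\mapsto u\circ\Phi_\theta$ turns $S(\lambda)$ into
\[
S_\theta(\lambda)=(-\nabla\cdot G_\theta\nabla)^{-1}\frac{\det\Phi_\theta'}{a\circ\Phi_\theta-\lambda}\mathcal M_\theta,\qquad G_\theta=(\det\Phi_\theta')\,(\Phi_\theta')^{-1}(\Phi_\theta')^{-T}.
\]
Here $\Phi'_\theta$ is the Jacobi matrix, and $\mathcal M_\theta$ is the first order operator $\mathcal M$ in the new coordinates. All coefficients extend holomorphically to a small complex disc in $\theta$, uniformly on $\overline\Omega$. In that disc $\re G_\theta\ge\frac12$, so $-\nabla\cdot G_\theta\nabla$ remains an isomorphism from $H_0^1$ onto $H^{-1}$.

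We claim that in this disc
\begin{equation}\label{shift}
a(\Phi_\theta x)=a(x)+\theta q(x)\big(1+O(|\theta|)\big)\quad\text{uniformly in }x\in\overline\Omega .
\end{equation}
Along the flow, $e_i$ has the derivative $(1-2x_i)(\partial_ia)e_i$. Hence $e_i(\Phi_\theta x)=e_i(x)(1+O(|\theta|))$. Gronwall's lemma gives $|\Phi_\theta x-x|\lesssim|\theta||w(x)|\le|\theta|q(x)^{1/2}$, so $\partial_ia$ changes by $O(|\theta|q(x)^{1/2})$. Therefore $q(\Phi_\theta x)=q(x)(1+O(|\theta|))$. Since $\partial_\theta\,a(\Phi_\theta x)=q(\Phi_\theta x)$, the claim follows.

Fix $s_0>0$ so small that $\im a(\Phi_{-\ii s}x)\le-sq(x)/2$ for $0\le s\le s_0$. For $\im\lambda>0$, the function $\theta\mapsto{\det}_{d+1}(I+S_\theta(\lambda))$ is then holomorphic near the segment from $0$ to $-\ii s_0$. It is constant for real $\theta$, and so
\begin{equation}\label{Ddef}
\cD(\lambda)={\det}_{d+1}\big(I+S_{-\ii s_0}(\lambda)\big).
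\end{equation}
By~\eqref{detl} and~\eqref{KSS},
\[
\log|\cD(\lambda)|\lesssim\int_\Omega|a(\Phi_{-\ii s_0}x)-\lambda|^{-p}\dd x .
\]
We integrate this over the line $\im\lambda=\eps$, whose distance from $a(\Phi_{-\ii s_0}x)$ is at least $\eps+s_0q(x)/2$. Lemma~\ref{lemJensen} then gives the inequality in~\eqref{LT}.

The compact set $a(\Phi_{-\ii s_0}\overline\Omega)$ meets the real axis only in $a(\{q=0\})$. Formula~\eqref{Ddef} continues $\cD$ holomorphically across the rest of the real axis, so the zeros cannot accumulate there. The lower half-plane follows by conjugation.

It remains to prove the equality in~\eqref{LT}. Write $T_\infty=H_\infty+B_\infty$, where $B_\infty$ is the convective part, so that $H_\infty$ is self-adjoint and $\|B_\infty\|_{d+1}<\infty$. The Ritz projections $\Pi_h$ onto $V_h$ converge strongly to the identity. Hence
\[
(\Pi_hH_\infty\Pi_h-\lambda)^{-1}\Pi_hB_\infty\Pi_h\to(H_\infty-\lambda)^{-1}B_\infty
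\]
in the norm $\|\cdot\|_{d+1}$ for $\im\lambda>0$, with locally uniform bounds. The regularized determinants therefore converge locally uniformly. By Hurwitz's theorem, the eigenvalues in the upper half-plane converge with their multiplicities. Since the spectra are uniformly bounded, the sums converge too.
\end{proof}

\begin{ex}
Suppose that no partial derivative $\partial_ia$ vanishes in $\overline\Omega$, as for $a=1+\eta(x_1+\dots+x_d)$ with $\eta>0$. Then $q$ is comparable to the distance from the set of vertices. For $p=d+\frac12$ the integral in~\eqref{LT} stays bounded as $\eps\to0$. Hence, for analytic $b$ and $c$ of any size,
\[
\sum_{\lambda\in\sigma(T_\infty)}|\im\lambda|<\infty .
\]
So $o(1/\eps)$ eigenvalues have imaginary part above $\eps$, in every dimension, against order $\eps^{-d}$ for the constant data of Example~\ref{exConst}. Only finitely many non-real eigenvalues lie outside any neighborhood of the vertex values of $a$.

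For $a=1+|x-x^*|^2$ with $x^*\in\Omega$, the set $\{q<s\}$ has measure $O(s^{d/2})$. Inequality~\eqref{LT} then bounds the count by $O(\eps^{-d/2-\delta})$ for every $\delta>0$.
\end{ex}

\section{Preconditioned Galerkin method and weak convection}\label{secWeak}

We return to a general polyhedron and bound the individual eigenvalues. Here $b$ and $c$ are only bounded and measurable, and they may be complex. We assume that $a$ is Lipschitz on $\overline\Omega$ and that there is a Lipschitz vector field $w$ with
\begin{equation}\label{noncrit}
w\cdot\nabla a\ge1\quad\text{almost everywhere in }\Omega .
\end{equation}
This holds if $a\in C^1(\overline\Omega)$ has no critical points: take a smooth approximation of $2\nabla a/|\nabla a|^2$. We number the eigenvalues by increasing real parts, and the nodes by increasing values of $a$.

\begin{thm}\label{thmWeak}
Assume~\eqref{noncrit}, $\|b\|_\infty+\|c\|_\infty\le\beta\le1$ and $h\le\frac12$. There are $C,\gamma>0$, depending only on $\Omega$, $a$, $w$ and the shape regularity, such that every eigenvalue satisfies
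\begin{equation}\label{dist}
{\rm dist}\big(\lambda_j,a(\overline\Omega)\big)\le C\big(h+e^{-\gamma/\sqrt\beta}\big).
\end{equation}
On quasi-uniform meshes, with constants depending also on the quasi-uniformity,
\begin{equation}\label{pair}
|\lambda_j-a(x^j)|\le C\big(h|\log h|+e^{-\gamma/\sqrt\beta}\big),\qquad j=1,\dots,N .
\end{equation}
\end{thm}
\begin{proof}
We prove~\eqref{dist} for all $\beta\le3$. Let $\lambda$ be an eigenvalue with an eigenfunction $u\in V_h$; then $|\lambda|\lesssim1$. Let $r={\rm dist}(\lambda,a(\overline\Omega))$. We may assume $r\ge h$. Put
\[
t=a-\re\lambda,\quad\varrho=(t^2+r^2)^{1/2},\quad\Lambda=\log(2+1/r),\quad\mathcal E=\int_\Omega\varrho|\nabla u|^2>0 .
\]

We first derive weighted bounds on $u$. Let $M=\|\nabla\cdot w\|_\infty$ and let $g$ be smooth and increasing. Integrating $\nabla\cdot(g(t)|u|^2w)$ over $\Omega$ and using~\eqref{noncrit}, we get
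\[
\int_\Omega\big(g'(t)-M|g(t)|\big)|u|^2\lesssim\int_\Omega|g(t)||u||\nabla u| .
\]
The choice $g=\sinh((M+1)t)$ gives $\|u\|^2\lesssim\mathcal E$. The choice $g={\rm arsinh}(t/r)$, for which $g'=1/\varrho$ and $|g|\lesssim\Lambda$, then gives $\int|u|^2/\varrho\lesssim\Lambda^2\mathcal E$. Since $r\ge h$, the weight $\varrho$ varies by a bounded factor on each element $K$. The Cauchy--Schwarz inequality therefore yields the first of the estimates
\begin{equation}\label{hardy}
\sum_K\|u\|_K\|\nabla u\|_K\lesssim\Lambda\mathcal E,\qquad\int_\Omega\frac r{\varrho^2}|u|^2\lesssim\Lambda\mathcal E,
\end{equation}
where $\|\cdot\|_K$ is the norm of $L^2(K)$. The second follows from the first with $g=\arctan(t/r)$.

Let $v\in V_h$ have nodal values bounded in modulus by those of $u$. Then $\|v\|_K\lesssim\|u\|_K$, and the eigenvalue equation gives
\begin{equation}\label{test}
\Big|\int_\Omega(a-\lambda)\nabla u\cdot\nabla\bar v\Big|=\Big|\int_\Omega(b\cdot\nabla u+cu)\bar v\Big|\lesssim\beta\Lambda\mathcal E .
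\end{equation}
If $|\im\lambda|<r/2$, then $t$ has a fixed sign and $|t|\ge r/2$. The real part of~\eqref{test} with $v=u$ gives $\mathcal E\lesssim\beta\Lambda\mathcal E$.

Suppose now that $|\im\lambda|\ge r/2$. The imaginary part of~\eqref{test} with $v=u$ gives
\begin{equation}\label{flux}
r\|\nabla u\|^2\lesssim\beta\Lambda\mathcal E .
\end{equation}
Next take $v=I_h(\psi u)$ with $\psi=\max\{-1,\min\{t/r,1\}\}$. Let $\Omega_r$ be the union of the elements on which $|t|<r$ somewhere. On all other elements $v={\rm sign}(t)u$. On the elements of $\Omega_r$ we have $|a-\lambda|\le\varrho\lesssim r$ and $\|\nabla v\|_K\lesssim\|\nabla u\|_K+\|u\|_K/r$. By~\eqref{hardy}, $\|u\|_{\Omega_r}^2\lesssim r\Lambda\mathcal E$. The real part of~\eqref{test} and~\eqref{flux} now give
\[
\mathcal E\lesssim\int_{\Omega\setminus\Omega_r}|t||\nabla u|^2+r\|\nabla u\|^2\lesssim\beta\Lambda\mathcal E+\|\nabla u\|\,\|u\|_{\Omega_r}\lesssim\sqrt\beta\,\Lambda\mathcal E .
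\]
In both cases $\Lambda\ge\gamma/\sqrt\beta$ for some $\gamma>0$. Since $r\lesssim1$, this proves~\eqref{dist}.

We turn to~\eqref{pair}. On a quasi-uniform mesh there are $c_2,C_2>0$ such that
\begin{equation}\label{dens}
\text{every interval in $a(\overline\Omega)$ of length $\ell\ge C_2h$ contains at least $c_2\ell^dN$ nodal values.}
\end{equation}
Indeed, since $a$ and $\Omega$ are Lipschitz, the preimage of the interval contains a ball in $\Omega$ of radius comparable to $\ell$, and $N\lesssim h^{-d}$.

Write $\mathsf P^{-1/2}(\mathsf A+\mathsf B)\mathsf P^{-1/2}=\mathsf H+\mathsf K$, where $\mathsf H$ is the diffusion part and $\mathsf K$ contains $b$ and $c$. By~\cite[Theorem~3.1]{G}, the sorted eigenvalues of $\mathsf H$ satisfy $|\alpha_j-a(x^j)|\lesssim h$. Applying~\eqref{dist} to $sb$ and $sc$, we see that the hypothesis of Lemma~\ref{lemStrip} holds with $r=C(h+e^{-\gamma/\sqrt{3\beta}})$, where we take $C\ge1$. We may assume that $r$ is small, since otherwise~\eqref{pair} is trivial. Put $\ell=\frac4\pi(d+1)\,r\log(1/r)$. For small $r$, Lemma~\ref{lemStrip} with $x=\re\lambda_j-\ell$ gives
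\[
N-j+1\le\#\{i;\ a(x^i)>\re\lambda_j-3\ell\}+3Nr^{d+1}.
\]
Suppose that $\re\lambda_j>a(x^j)+4\ell$. By~\eqref{dist}, the interval $[\re\lambda_j-4\ell,\re\lambda_j-3\ell]$ lies in $a(\overline\Omega)$. By~\eqref{dens}, it contains more than $3Nr^{d+1}$ nodal values. Then more than $N-j$ nodal values exceed $a(x^j)$, which contradicts the numbering. The same argument for $-\mathsf H-\mathsf K$ gives $\re\lambda_j\ge a(x^j)-4\ell$. Thus $|\lambda_j-a(x^j)|\le4\ell+r$, which implies~\eqref{pair} with a smaller $\gamma$.
\end{proof}

\begin{ex}
The proof applies also for $d=1$. There, for complex $b$, the exponential term is optimal up to the value of $\gamma$. Let $\Omega=(-1,1)$, $a=2+x$ and $c=0$. Let $b=s\in\C$ for $x>0$ and $b=0$ for $x<0$. For $\lambda=2+\ii y$ with $y>0$, the flux $\phi=(x-\ii y)u'$ satisfies $\phi'=b\phi/(x-\ii y)$. The boundary conditions require $\int_{-1}^1\phi/(x-\ii y)\dd x=0$, that is,
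\[
\frac{e^{sL}-1-sL}{s}=-2\ii\arctan\frac1y,\qquad L=\int_0^1\frac{{\rm d}x}{x-\ii y}.
\]
Put $s=\sigma/L^2$ and let $y\to0$, so that $|L|=\log(1/y)+O(1)$. The left-hand side tends to $\sigma/2$ locally uniformly. By Hurwitz's theorem there is a solution with $\sigma\to-2\pi\ii$. With $\beta=|s|$, we obtain an eigenvalue with
\[
\im\lambda=\exp\Big(-(1+o(1))\sqrt{2\pi/\beta}\Big).
\]
It is a limit of matrix eigenvalues, by the last step in the proof of Theorem~\ref{thmAn}.
\end{ex}

\begin{remark}
For convection of any strength, Theorem~\ref{thmWeyl} counts the exceptions to the pairing. Let $a$ be Lipschitz, let $b$ be real and divergence free, let $c=0$, and let the meshes be quasi-uniform. Condition~\eqref{noncrit} is not needed. Then $\mathsf K$ is skew-symmetric and $\re\lambda_j\in a(\overline\Omega)$. Kahan's inequality~\cite{Ka} gives
\[
\sum_j(\re\lambda_j-\alpha_j)^2\le\|\mathsf K\|_2^2\lesssim\sum_{j\le N}j^{-2/d}\lesssim Nh^2|\log h| .
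\]
Let $\delta_h=\max_j|\re\lambda_j-a(x^j)|$. Both sequences are sorted. So if $\delta_h\ge4C_2h$, then by~\eqref{dens} at least $c_2(\delta_h/4)^dN$ of the differences have modulus at least $\delta_h/2$. Hence $\delta_h^{d+2}\lesssim h^2|\log h|$. For $\eps>\delta_h$, the number of indices with $|\lambda_j-a(x^j)|>\eps$ lies between $2\cN(\eps)$ and $2\cN(\eps-\delta_h)$.

Now let $\eps\to0$ with $h^2|\log h|=o(\eps^{d+2})$. This number is $o(\eps^{-d})$ if $\nu(Z)=0$. It is $(2\nu(F)+o(1))\eps^{-d}$ if $d\ge3$ and $\nu(Z)=\nu(F)$.
\end{remark}

\section{Conclusion}

For scalar diffusion and the Laplace preconditioner, the number of non-real eigenvalues is not determined by the skew-symmetric part of the matrix. Under the assumptions of Theorem~\ref{thmWeyl}, only the critical set of the diffusion coefficient contributes to leading order. For analytic data on a cube, a coefficient with non-vanishing partial derivatives reduces the count for the continuous problem from order $\eps^{-d}$ to $o(1/\eps)$. For weak convection and a coefficient without critical points, the pairing with nodal values holds for all eigenvalues on quasi-uniform meshes, up to a logarithm and an exponentially small term. This gives, for one class of matrices, a localization of the kind sought in~\cite{GLPVZ}.

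Several questions remain open. For $d=2$ we do not know whether the Weyl law holds for each fixed convection field. We have not determined the asymptotics when $\nu(Z)>\nu(F)$. It would be of interest to decide whether the exponential term in~\eqref{pair} disappears for smooth data. Finally, for tensor diffusion the underlying dynamics moves the position as well as the frequency, and we expect the critical set to be replaced by a set of trapped trajectories.

\end{document}
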